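# POINT CONDITIONS FOR OPENNESS AND REGULARITY OF ARBITRARY ORDER OF MULTIVALUED MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multivalued mapping with closed graph between arbitrary Banach spaces and any $q\ge1$, we show that metric regularity with Hölder exponent $1/q$ is equivalent to a partial compactness property together with the triviality of a cone of functionals attached to the reference point. This cone lies in a second one, defined by a subdifferential inequality of order $q$, which in turn lies in the kernel of the approximate coderivative. The criterion of Jourani and Thibault is thereby extended, with a Hölder estimate, to points where that kernel is nontrivial. We apply the results to degenerate constraint systems.

## 1. Introduction

The classical theorem of Ljusternik and Graves (see [12]) derives a distance estimate on a whole neighbourhood from the surjectivity of a derivative at one point. For a multivalued mapping $F:X\rightrightarrows Y$ with closed graph and a point $z_0=(x_0,y_0)$ of this graph, the estimate is the case $q=1$ of

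$$d(x,F^{-1}(y))\le a\,d(y,F(x))^{1/q}.\tag{1}$$

In finite dimensions Mordukhovich [18] characterized this case by the coderivative condition

$$\operatorname{Ker}D^*F(z_0)=\{0\}.\tag{RC}$$

Jourani and Thibault [16, Theorem 4.3] proved that (RC), written with the approximate coderivative, is sufficient in all Banach spaces when $F$ is partially compactly epi-Lipschitz. The compactness hypothesis was later relaxed by the same authors [17], by Penot [22] and by Ioffe [14]. In Asplund spaces, the work of Mordukhovich and Shao [20] led to a necessary and sufficient point criterion (see [19, Chapter 4]). A primal argument based on compactly epi-Lipschitz sets appears in [3].

These criteria concern $q=1$ and give no information about the exponent at a point where the linear estimate fails. For $q>1$, characterizations of (1) and sufficient conditions for it are due to Borwein and Zhuang [8], Frankowska [10], Frankowska and Quincampoix [11] and Cuong [9], among others. They rest on estimates that are uniform over a neighbourhood, or on high-order variations, whose convex hulls can be used under geometric assumptions on $Y$. For smooth mappings there are second-order conditions at the point itself [1, 2]. The recent higher-order results of Roubal [23] have a finite-dimensional range and keep $x=x_0$ fixed.

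Our purpose is to obtain a criterion of the type (RC) for every $q\ge1$ and all Banach spaces. We introduce two cones in $Y^*$ satisfying

$$\operatorname{Ker}_qF(z_0)\subset\operatorname{Sing}_qF(z_0)\subset\operatorname{Ker}D^*F(z_0).$$

The first is defined by finite increments, each functional being tested separately. The second is defined by a subdifferential inequality for the distance to the graph. For mappings with closed graph we prove the following.

- Estimate (1) holds if and only if $F$ is partially compact of order $q$ and $\operatorname{Ker}_qF(z_0)=\{0\}$ (Theorem 4.4). This compactness property is weaker than the one in [16].
- In particular, in the theorem of Jourani and Thibault one may replace (RC) by the weaker condition $\operatorname{Sing}_qF(z_0)=\{0\}$ and obtain (1) (Corollary 4.5). Their theorem follows from the case $q=1$.
- Suppose that $F$ is partially compact of order 1 and that $X$ is $q$-smooth, for instance a Hilbert space or $L^q$. Then $\operatorname{Sing}_qF(z_0)=\{0\}$ if and only if (1) holds uniformly under small polynomial perturbations of degree less than $q$ (Theorem 4.6).

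The contribution lies in the case $q>1$. When $Y$ is finite dimensional, the sufficiency part of Theorem 4.4 is close to the convexified conditions of [10, 11]. For general $Y$ we construct an equivalent norm that is smooth only along a suitable finite-dimensional subspace.

## 2. Preliminaries

We follow the notation of [16]. The spaces $X$ and $Y\neq\{0\}$ are real Banach spaces, $B_X$ and $B_Y^*$ denote the closed unit balls of $X$ and $Y^*$, and products carry the sum norm. We fix a real number $q\ge1$, a mapping $F:X\rightrightarrows Y$ with closed graph and a point $z_0=(x_0,y_0)\in\operatorname{Gr}F$. We put

$$\varphi=d(\cdot\,;\operatorname{Gr}F),\qquad \operatorname{Gr}_\delta F=\{z\in\operatorname{Gr}F:\|z-z_0\|\le\delta\}.$$

For a Lipschitz function $f$ on a Banach space, Ioffe's approximate subdifferential [13] is

$$\partial_Af(z_0)=\bigcap_E\ \limsup_{z\to z_0}\partial^-f_{z+E}(z).$$

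Here $E$ runs over the finite-dimensional subspaces, $f_{z+E}$ equals $f$ on $z+E$ and $+\infty$ elsewhere, $\partial^-$ is the Dini subdifferential, and the upper limit consists of weak-star limits of nets. The kernel in (RC) is

$$\operatorname{Ker}D^*F(z_0)=\{y^*:(0,-y^*)\in\mathbb R_+\partial_A\varphi(z_0)\}.$$

The next fact is standard (compare [13]).

**Lemma 2.1.** *Let $f$ be Lipschitz. Suppose that for each finite-dimensional subspace $E$ and each $\varepsilon>0$ there is $z$ with $\|z-z_0\|\le\varepsilon$ such that $f(z+\zeta)-f(z)-\langle z^*,\zeta\rangle\ge-\varepsilon\|\zeta\|$ for all small $\zeta\in E$. Then $z^*\in\partial_Af(z_0)$.*

*Proof.* Fix $E$ and a Euclidean norm on it with $\|\cdot\|\le|\cdot|\le c\|\cdot\|$. Let the inequality hold for $|\zeta|\le r$, where $0<r\le\varepsilon$. On this ball the function

$$f(z+\zeta)-\langle z^*,\zeta\rangle+2\varepsilon(|\zeta|^2+r^2/9)^{1/2}$$

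is smaller at $0$ than on the boundary, so it has an interior minimizer $\bar\zeta$. By the Hahn–Banach theorem, $\partial^-f_{z+E}(z+\bar\zeta)$ contains an element within $2c\varepsilon$ of $z^*$. Let $\varepsilon\downarrow0$. $\square$

For a Banach space $L$, let $\mathscr P_q(L,Y)$ be the Banach space of polynomials $A=\sum_{1\le j<q}A_j$, with $A_j:L\to Y$ continuous and homogeneous of degree $j$. Its norm is $\|A\|=\sum_j\sup_{h\in B_L}\|A_j(h)\|$. Thus $\mathscr P_1=\{0\}$, and for $1<q\le2$ we get the bounded linear operators.

Clearly $\|A(h)\|\le\|A\|\|h\|$ on $B_L$. Interpolation along rays shows that $\|A\|$ is equivalent to the supremum norm on $B_L$, with constants depending only on $q$. Hence there is $c_q\ge1$ such that

$$\|A(h+\cdot)-A(h)\|\le c_q\|A\|\ \text{ for }h\in B_L,\qquad A\text{ is }c_q\|A\|\text{-Lipschitz on }B_L.\tag{2}$$

For $A\in\mathscr P_q(X,Y)$ we write $F_A(x)=F(x)+A(x-x_0)$.

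**Definition 2.2.** A Banach space $L$ is *$q$-smooth* if there are an equivalent norm $|\cdot|\ge\|\cdot\|$ and $c>0$ with the following property. Whenever $|h|\le1$, there is $p_h\in\mathscr P_q(L,\mathbb R)$ with $\|p_h\|\le c$ and

$$|h+k|^q\le|h|^q+p_h(k)+c\|k\|^q\quad\text{for all }k\in L.$$

Every Banach space is 1-smooth. By Taylor's formula, Hilbert spaces, and hence finite-dimensional spaces, are $q$-smooth for all $q$. Integrating Taylor's formula for $|s|^q$ shows that $L^q$ and $\ell^q$ are $q$-smooth.

We shall use the Borwein–Preiss principle [5] in the form given in [7, Theorem 2.5.3].

**Theorem 2.3.** *Let $f$ be lower semicontinuous and bounded below on a Banach space $(L,|\cdot|)$. Let $t,\lambda>0$ and $f(0)<\inf f+t$. Then there are points $\bar h$, $h_1=0,h_2,\dots$ with $|h_i-\bar h|\le\lambda$, and numbers $\nu_i\ge0$ with sum $1$, such that for*

$$\beta(h)=t\lambda^{-q}\sum_i\nu_i|h-h_i|^q$$

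*the point $\bar h$ minimizes $f+\beta$ and $f(\bar h)+\beta(\bar h)\le f(0)$.*

## 3. Partial compactness and kernels of order $q$: examples and properties

**Definition 3.1.** A set $W\subset Y$ is *$q$-attainable* for $F$ at $z_0$, with constants $a>0$ and $\delta\in]0,1]$, if

$$(y+tW)\cap F(x+at^{1/q}B_X)\ne\varnothing\quad\text{for all }(x,y)\in\operatorname{Gr}_\delta F,\ t\in]0,\delta].$$

The element of $W$ that is used may depend on $(x,y,t)$. Attainability persists when $W$, $q$ or $a$ increases, or when $\delta$ decreases. For $\lambda>0$ it passes to $\lambda W$, with constants $a\lambda^{1/q}$ and $\delta\min(1,1/\lambda)$.

**Definition 3.2.** The mapping $F$ is *partially compact of order $q$* at $z_0$ if there are a compact set $K\subset Y$ and $\theta\in[0,1[$ such that the sets

$$b+K+\theta B_Y,\qquad b\in B_Y,$$

are $q$-attainable with common constants.

*Remarks.* (1) Following Borwein and Strojwas [6], Jourani and Thibault call $F$ partially compactly epi-Lipschitz at $z_0$ if, for some $\gamma>0$ and compact sets $H\subset X$, $K\subset Y$,

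$$\operatorname{Gr}_\gamma F+t(\{0\}\times\gamma B_Y)\subset\operatorname{Gr}F-t(H\times K)\quad\text{for all }t\in]0,\gamma[.$$

The sets $b+\gamma^{-1}K$ are then 1-attainable with common constants, so $F$ is partially compact of every order.

(2) The identity of an infinite-dimensional space is partially compact of order 1, but it is not partially compactly epi-Lipschitz.

(3) If $\dim Y<\infty$, every mapping is partially compact of order 1, with $K=B_Y$.

For $y^*\in Y^*$, numbers $\mu,R>0$ and a finite-dimensional subspace $M\subset Y$, put

$$W(y^*,\mu,M,R)=\{v\in RB_Y:\langle y^*,v\rangle+\mu\,d(v,M)\le-1\}.$$

**Definition 3.3.** A functional $y^*$ is *removable of order $q$* if for each $\mu>0$ there are $M$ and $R$ such that $W(y^*,\mu,M,R)$ is $q$-attainable. The *kernel of order $q$*, denoted by $\operatorname{Ker}_qF(z_0)$, is the set of functionals that are not removable of order $q$.

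The kernel contains $0$ and decreases as $q$ increases. It is a cone, because

$$W(\lambda y^*,\lambda\mu,M,R/\lambda)=\lambda^{-1}W(y^*,\mu,M,R)\qquad(\lambda>0).\tag{3}$$

Here is a first way to remove a functional.

**Lemma 3.4.** *Let $Q$ be a bounded subset of a finite-dimensional subspace $M$, and let $Q+\eta B_Y$ be $q$-attainable for each $\eta>0$. If $\sup_{v\in Q}\langle y^*,v\rangle<0$, then $y^*\notin\operatorname{Ker}_qF(z_0)$.*

*Proof.* Scale $y^*$ so that the supremum is $-2$. If $\eta(\|y^*\|+\mu)\le1$ and $R$ is large, then $Q+\eta B_Y\subset W(y^*,\mu,M,R)$. $\square$

The second cone is defined infinitesimally. It combines Ioffe's finite-dimensional restrictions with an idea akin to the limiting subjets of [15].

**Definition 3.5.** Let $\Sigma_q$ be the set of $y^*\in Y^*$ with the following property. For each closed $q$-smooth subspace $L\subset X$, each finite-dimensional subspace $M\subset Y$ and each $\varepsilon>0$, there are a point $(x,y)$ within $\varepsilon$ of $z_0$ and $A\in\mathscr P_q(L,Y)$ with $\|A\|\le\varepsilon$ such that

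$$\varphi(x+h,y+w-A(h))-\varphi(x,y)+\langle y^*,w\rangle\ge-\varepsilon(\|h\|^q+\|w\|)\tag{4}$$

for all $(h,w)$ in a neighbourhood of $0$ in $L\times M$. The *singular cone of order $q$* is $\operatorname{Sing}_qF(z_0)=\mathbb R_+\Sigma_q$.

Taking $(x,y)=z_0$ shows that $0\in\Sigma_q$.

**Proposition 3.6.** $\operatorname{Sing}_qF(z_0)\subset\operatorname{Ker}D^*F(z_0)$.

*Proof.* Let $y^*\in\Sigma_q$ and take $L$ finite dimensional. Since $\varphi$ is 1-Lipschitz and $\|A(h)\|\le\varepsilon\|h\|$ on $B_L$, (4) gives

$$\varphi(x+h,y+w)-\varphi(x,y)+\langle y^*,w\rangle\ge-2\varepsilon\|(h,w)\|$$

for small $(h,w)\in L\times M$. Every finite-dimensional subspace of $X\times Y$ lies in such a product. Lemma 2.1 yields $(0,-y^*)\in\partial_A\varphi(z_0)$. $\square$

Call $y^*$ *stably removable of order $q$* if for each $\mu>0$ there are $M,R,a,\delta$ such that $W(y^*,\mu,M,R)$ is $q$-attainable, with constants $a,\delta$, for all $F_A$ with $A\in\mathscr P_q(X,Y)$ and $\|A\|\le\delta$. The next proposition relates (4) to finite increments.

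**Proposition 3.7.** *Every $y^*\notin\operatorname{Sing}_qF(z_0)$ is stably removable of order $q$. If $X$ is $q$-smooth, the converse holds too.*

*Proof.* Let $y^*\notin\operatorname{Sing}_qF(z_0)$ and $\mu>0$. By (3) we may assume that $\|y^*\|+\mu\le1$. As $y^*\notin\Sigma_q$, there are $L,M,\varepsilon$ for which the requirement of Definition 3.5 cannot be met. This remains true if we enlarge $M$ or decrease $\varepsilon$. So we assume that $\varepsilon\le1/2$ and that $M$ contains a vector $e$ with $\langle y^*,e\rangle=1$. Note that $\|e\|\ge1$.

Let $|\cdot|$ and $c$ be given by Definition 2.2 for $L$. Put $\sigma=\varepsilon/2$ and $\kappa=\varepsilon/(4c\|e\|)$. Choose $R_0$ and then $\delta>0$ such that

$$\|w\|\le R_0\max\{|\langle y^*,w\rangle|,\ \sigma d(w,\mathbb Re)\}\quad(w\in M),$$

$$c_q\delta\le\varepsilon/2,\qquad(2+R_0)\delta+2(\delta/\kappa)^{1/q}\le\varepsilon.$$

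Let $\|A\|\le\delta$, $t\in]0,\delta]$ and $(x,y+A(x-x_0))\in\operatorname{Gr}_\delta F_A$. Then $(x,y)\in\operatorname{Gr}_{2\delta}F$. Put

$$T(h)=A(x-x_0+h)-A(x-x_0),\qquad M_t=\{w\in M:\langle y^*,w\rangle\ge-t\},$$

and define on $L\times M_t$

$$\Phi(h,w)=\varphi(x+h,y+w-T(h))+(1-\sigma)\langle y^*,w\rangle+\sigma d(w,\mathbb Re).$$

This function is continuous and tends to $+\infty$ with $\|w\|$, uniformly in $h$. Hence $f(h)=\min_{w\in M_t}\Phi(h,w)$ is well defined and lower semicontinuous. Moreover $f\ge-(1-\sigma)t$ and $f(0)\le0$.

Apply Theorem 2.3 with $\lambda=(t/\kappa)^{1/q}\le1$. We obtain $\beta=\kappa\sum_i\nu_i|\cdot-h_i|^q$ and a minimizer $(\bar h,\bar w)$ of $\Phi+\beta$ with $\|\bar h\|\le\lambda$ and $\Phi(\bar h,\bar w)\le0$. For $\bar z=(\bar x,\bar y)=(x+\bar h,y+\bar w-T(\bar h))$, the last inequality gives

$$\varphi(\bar z)+\sigma d(\bar w,\mathbb Re)\le-(1-\sigma)\langle y^*,\bar w\rangle\le(1-\sigma)t.\tag{5}$$

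Therefore $\|\bar w\|\le R_0t$, and $\|\bar z-z_0\|\le\varepsilon$ by (2) and the choice of $\delta$.

We claim that $\langle y^*,\bar w\rangle=-t$. Otherwise $\bar w$ is interior to $M_t$ in $M$. The polynomial $p=\kappa\sum_i\nu_ip_{\bar h-h_i}$ satisfies $\|p\|\le c\kappa$ and

$$\beta(\bar h+h)\le\beta(\bar h)+p(h)+c\kappa\|h\|^q.$$

For small $(h,w)\in L\times M$, compare the minimizer with

$$\big(\bar h+h,\ \bar w+w-(1-\sigma)^{-1}p(h)e\big)\in L\times M_t.$$

The term $p(h)$ cancels, and $d(\cdot,\mathbb Re)$ increases by at most $\|w\|$. With

$$\bar A(h)=T(\bar h+h)-T(\bar h)+(1-\sigma)^{-1}p(h)e$$

we obtain

$$\varphi(\bar x+h,\bar y+w-\bar A(h))-\varphi(\bar z)+\langle y^*,w\rangle\ge-c\kappa\|h\|^q-2\sigma\|w\|.$$

Now $c\kappa\le\varepsilon$, $2\sigma=\varepsilon$ and $\|\bar A\|\le c_q\delta+2c\kappa\|e\|\le\varepsilon$. So (4) holds for $\bar z$ and $\bar A$, contrary to the choice of $L,M,\varepsilon$. The claim follows.

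By (5) there is $(x',y')\in\operatorname{Gr}F$ within $(1-\sigma/2)t$ of $\bar z$. The corresponding increment of $F_A$ is

$$\Delta=y'+A(x'-x_0)-y-A(x-x_0)=\bar w+(y'-\bar y)+A(x'-x_0)-A(\bar x-x_0).$$

Both $x'$ and $\bar x$ lie in $x_0+B_X$, so (2) gives $\|\Delta-\bar w\|\le(1-\sigma/2)t$. Using the claim and $\|y^*\|+\mu\le1$, we find

$$\langle y^*,\Delta\rangle+\mu\,d(\Delta,M)\le-\sigma t/2,\qquad\|\Delta\|\le(R_0+1)t,\qquad\|x'-x\|\le(\kappa^{-1/q}+1)t^{1/q}.$$

Thus $(\sigma/2)W(y^*,\mu,M,2(R_0+1)/\sigma)$ is $q$-attainable for $F_A$, with constants independent of $A$. Rescaling proves the first assertion.

Conversely, let $X$ be $q$-smooth and suppose that some $y^*\in\operatorname{Sing}_qF(z_0)$ is stably removable. By (3) we may take $y^*\in\Sigma_q$. Let $M,R,a,\delta$ correspond to $\mu=1+\|y^*\|$. Apply Definition 3.5 with $L=X$, this $M$ and a small $\varepsilon$, to obtain $z=(x,y)$ and $A$.

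For small $t>0$, pick $z_t=(x_t,y_t)\in\operatorname{Gr}_{3\varepsilon}F$ with $\|z_t-z\|\le\varphi(z)+t^2$. The polynomial $A_t=A(x_0-x_t+\cdot)-A(x_0-x_t)$ has norm at most $c_q\varepsilon$. If $\varepsilon$ is small enough, attainability for $F_{A_t}$ at $(x_t,y_t+A_t(x_t-x_0))$ provides $v\in W(y^*,\mu,M,R)$ and $h$ with

$$\|h\|\le at^{1/q},\qquad y_t+tv-A(h)\in F(x_t+h).$$

Take $w=tm$, where $m$ is a nearest point to $v$ in $M$. The left side of (4) is at most

$$t^2+t\big(\langle y^*,v\rangle+\mu\,d(v,M)\big)\le t^2-t,$$

and its right side is at least $-\varepsilon(a^q+2R)t$. This is impossible for small $t$ once $\varepsilon(a^q+2R)<1$. $\square$

Taking $A=0$, and recalling that $\mathscr P_1=\{0\}$, we obtain the following.

**Corollary 3.8.** *In all Banach spaces, $\operatorname{Ker}_qF(z_0)\subset\operatorname{Sing}_qF(z_0)\subset\operatorname{Ker}D^*F(z_0)$. For $q=1$ the first two cones coincide.*

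**Example 3.9.** Let $q>1$, $X=\ell^q$, $Y=\mathbb R$ and

$$F(x)=\sum_{n\ge1}(-1)^n|x(n)|^q+\psi(x),$$

where $\psi$ is any weakly sequentially continuous function. Then $\operatorname{Sing}_qF(z_0)=\{0\}$ at every point of the graph.

Indeed, let $y^*\in\Sigma_q$, and use (4) with $L=X$, $M=\mathbb R$ and $h_n=re_n$, where $(e_n)$ is the canonical basis and $r>0$ is small. Continuous scalar polynomials of degree less than $q$ on $\ell^q$ are weakly sequentially continuous [21], so $A(h_n)\to0$. Along even $n$ we have $F(x'+h_n)-F(x')\to r^q$ for every $x'$, whence

$$\limsup_n\varphi(x+h_n,y+r^q-A(h_n))\le\varphi(x,y).$$

Thus $y^*\ge-2\varepsilon$. Odd $n$ and $w=-r^q$ give $y^*\le2\varepsilon$. Hence $y^*=0$.

For $\psi=0$ and $z_0=0$, we have $\varphi(x,y)=|y-F(x)|\ge|y|-\|x\|^q$ near the origin. Lemma 2.1 then gives $\operatorname{Ker}D^*F(z_0)=\mathbb R$.

## 4. Metric regularity of order $q$

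**Definition 4.1.** The mapping $F$ is *metrically regular of order $q$* at $z_0$ if there are $a,r>0$ such that (1) holds whenever $\|x-x_0\|$, $\|y-y_0\|$ and $d(y,F(x))$ are at most $r$. It is *open of order $q$* at $z_0$, with constants $a,\delta>0$, if

$$y+tB_Y\subset F(x+at^{1/q}B_X)\quad\text{for all }(x,y)\in\operatorname{Gr}_\delta F,\ t\in]0,\delta].$$

These properties are equivalent (see [8]). Regularity gives openness with constants $2a$ and $r/2$. Openness, applied at almost nearest points to $y$ in $F(x)$, gives regularity with $r=\delta/5$.

The main theorem rests on two lemmas. The first turns the possibility of decreasing each functional separately into the decrease of a norm. In Euclidean space this is the idea behind Blackwell's approachability theorem [4]. The norm used here is a Moreau regularization along a finite-dimensional subspace.

**Lemma 4.2.** *Let $K\subset Y$ be nonempty and compact, and let $\theta\in[0,1[$. Assign to each nonzero $y^*\in B_Y^*$ a set $W(y^*)=W(y^*,2,M(y^*),R(y^*))$. Then there are finitely many nonzero $y_i^*\in B_Y^*$, a norm $N$ with $N\le\|\cdot\|\le2N$, and $s,\rho\in]0,1[$ with the following property. Whenever $N(u)=1$, some member $W$ of*

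$$\mathscr W=\{W(y_i^*)\}_i\cup\{b+K+\theta B_Y:b\in B_Y\}$$

*satisfies $N(u+sw)\le\rho$ for all $w\in W$.*

*Proof.* Put $\gamma=(1-\theta)/3$ and choose a finite set $K_0$ with $K\subset K_0+\gamma B_Y$. The set

$$\Lambda=\{y^*\in B_Y^*:\max_{k\in K_0}\langle y^*,k\rangle\ge\gamma\}$$

is weak-star compact and does not contain $0$. Since $M(y^*)$ is finite dimensional,

$$O(y^*)=\Big\{z^*:|\langle z^*-y^*,m\rangle|\le\frac{\|m\|}{4R(y^*)}\ \text{ for all }m\in M(y^*)\Big\}$$

is a weak-star neighbourhood of $y^*$. Cover $\Lambda$ by finitely many sets $O(y_i^*)$ with $y_i^*\in\Lambda$.

Let $M$ be the span of $K_0$ and the spaces $M(y_i^*)$. Give $M$ an inner product $(\cdot\,|\,\cdot)$ whose norm satisfies $|\cdot|\ge\|\cdot\|$, and define

$$N(u)^2=\min_{m\in M}\big(\|u-m\|^2+|m|^2\big).$$

This is a norm on $Y$, and $N\le\|\cdot\|\le\sqrt2\,N$.

Let $N(u)=1$, let $\bar m$ be the minimizer, and put $r=\|u-\bar m\|$. The optimality condition for this convex problem gives $z^*\in B_Y^*$ with

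$$(\bar m\,|\,m)=r\langle z^*,m\rangle\quad\text{for all }m\in M.\tag{6}$$

Taking $m=\bar m$ shows that $|\bar m|\le r$. Since $r^2+|\bar m|^2=1$, we get $r\ge1/2$.

We shall choose $W\in\mathscr W$ so that each $w\in W$ admits $m\in M$ and $\alpha\in\mathbb R$ with

$$\|u-\bar m+s(w-m)\|\le r+s\alpha\quad(0<s\le1/2),\qquad\alpha+\langle z^*,m\rangle\le-\gamma.\tag{7}$$

Suppose first that $z^*\in\Lambda$. Then $z^*\in O(y_i^*)$ for some $i$, and we take $W=W(y_i^*)$. For $w\in W$, let $m$ be a nearest point in $M(y_i^*)$ and put $\alpha=\|w-m\|$. Then $\alpha\le R(y_i^*)$ and $\|m\|\le2R(y_i^*)$. The first part of (7) is the triangle inequality, and

$$\alpha+\langle z^*,m\rangle\le\alpha+\langle y_i^*,m\rangle+\tfrac12\le2\alpha+\langle y_i^*,w\rangle+\tfrac12\le-\tfrac12\le-\gamma.$$

Suppose next that $z^*\notin\Lambda$. Take $W=b+K+\theta B_Y$ with $b=-(u-\bar m)/r$. Each $w\in W$ has the form $b+m+w'$ with $m\in K_0$ and $\|w'\|\le\theta+\gamma=1-2\gamma$. We have $\|u-\bar m+sb\|=r-s$ and $\langle z^*,m\rangle<\gamma$. So (7) holds with $\alpha=-2\gamma$.

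In both cases $\alpha^2+|m|^2\le C$, where $C\ge1$ is independent of $u$ and $w$. Using $\bar m+sm$ in the definition of $N$, and then (6) and (7), we get

$$N(u+sw)^2\le(r+s\alpha)^2+|\bar m+sm|^2\le1+2sr\big(\alpha+\langle z^*,m\rangle\big)+Cs^2\le1-\gamma s+Cs^2.$$

It remains to take $s=\gamma/(2C)$ and $\rho=(1-\gamma s/2)^{1/2}$. $\square$

The second lemma is the Ljusternik–Graves iteration.

**Lemma 4.3.** *Let $\mathscr W$ and $\rho$ be given by Lemma 4.2. Let $G:X\rightrightarrows Y$ have closed graph, and suppose that all members of $\mathscr W$ are $q$-attainable for $G$ at $z_0$ with constants $a,\delta$. Then $G$ is open of order $q$ at $z_0$, with constants depending only on $a,\delta,\rho,q$.*

*Proof.* Put $a'=a/(1-\rho^{1/q})$ and choose $\delta'>0$ with $4\delta'+a'\delta'^{1/q}\le\delta$. Let $(x,y)\in\operatorname{Gr}_{\delta'}G$, $t\in]0,\delta']$ and $\|\bar y-y\|\le t$. Starting from $(\xi_0,\eta_0)=(x,y)$, we construct $(\xi_n,\eta_n)\in\operatorname{Gr}G$ with

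$$\tau_n:=N(\eta_n-\bar y)\le\rho^nt,\qquad\|\xi_{n+1}-\xi_n\|\le a(\rho^nt)^{1/q}.$$

Suppose the points up to index $n$ have been found. Then $\|\xi_n-x\|\le a't^{1/q}$ and $\|\eta_n-y\|\le3t$, so $(\xi_n,\eta_n)\in\operatorname{Gr}_\delta G$. If $\tau_n=0$, keep the same point. Otherwise let $W\in\mathscr W$ correspond to $u=(\eta_n-\bar y)/\tau_n$. Attainability with parameter $s\tau_n$ gives a point $(\xi_{n+1},\eta_{n+1})$ of the graph with

$$\eta_{n+1}\in\eta_n+s\tau_nW,\qquad\|\xi_{n+1}-\xi_n\|\le a\tau_n^{1/q}.$$

By Lemma 4.2, $\tau_{n+1}\le\rho\tau_n$.

The sequence $(\xi_n)$ converges to some $\xi\in x+a't^{1/q}B_X$, and $\eta_n\to\bar y$. As the graph is closed, $\bar y\in G(\xi)$. $\square$

**Theorem 4.4.** *Let $X$ and $Y$ be Banach spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $z_0\in\operatorname{Gr}F$ and $q\ge1$. Then $F$ is metrically regular of order $q$ at $z_0$ if and only if $F$ is partially compact of order $q$ at $z_0$ and*

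$$\operatorname{Ker}_qF(z_0)=\{0\}.$$

*Proof.* If $F$ is open of order $q$, the singletons $\{b\}$, $b\in B_Y$, are $q$-attainable with common constants. So Definition 3.2 holds with $K=\{0\}$ and $\theta=0$. Given $y^*\ne0$, choose $v$ with $\langle y^*,v\rangle=-1$. The attainable set $\{v\}$ lies in $W(y^*,\mu,\mathbb Rv,\|v\|)$ for all $\mu$, so $y^*$ is removable.

Conversely, take $K$ and $\theta$ from Definition 3.2. For each nonzero $y^*\in B_Y^*$ choose a $q$-attainable set $W(y^*,2,M(y^*),R(y^*))$. Only finitely many of these sets occur in the family $\mathscr W$ of Lemma 4.2. Hence all members of $\mathscr W$ are attainable with common constants, and Lemma 4.3 applies. $\square$

Together with Corollary 3.8, this gives the announced extension of [16, Theorem 4.3].

**Corollary 4.5.** *Let $F$ have closed graph and be partially compactly epi-Lipschitz at $z_0$, or merely partially compact of order $q$. If $\operatorname{Sing}_qF(z_0)=\{0\}$, then $F$ is metrically regular and open of order $q$ at $z_0$. The condition on the singular cone holds for every $q\ge1$ whenever (RC) holds.*

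For instance, the mappings of Example 3.9 are regular of order $q$. When $\psi=0$ and $z_0=0$, condition (RC) fails, and no smaller order is possible because $|F(x)|\le\|x\|^q$.

The next theorem identifies the property that the singular cone detects.

**Theorem 4.6.** *Let $F$ have closed graph and be partially compact of order 1 at $z_0$. Consider the assertions:*

(a) $\operatorname{Sing}_qF(z_0)=\{0\}$;

(b) *there are $a,\delta>0$ such that all $F_A$ with $A\in\mathscr P_q(X,Y)$ and $\|A\|\le\delta$ are open of order $q$ at $z_0$ with constants $a,\delta$.*

*Then* (a) *implies* (b). *If $X$ is $q$-smooth, the two assertions are equivalent.*

*Proof.* Assume (a), and let the sets $b+K+\theta B_Y$ be 1-attainable for $F$ with constants $a_0,\delta_0$. By (2), a step of length at most $a_0t$ near $x_0$ changes $A(\cdot-x_0)$ by at most $c_qa_0\|A\|t$. So, with $\theta'=(1+\theta)/2$, the sets $b+K+\theta'B_Y$ are 1-attainable with common constants for all $F_A$ with $\|A\|$ small.

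Apply Lemma 4.2 to $K$, $\theta'$ and the sets given by Proposition 3.7 for $\mu=2$. The members of $\mathscr W$ are $q$-attainable with common constants for all $F_A$ with $\|A\|$ small. Lemma 4.3 gives (b).

Under (b), the first part of the proof of Theorem 4.4 shows that every nonzero functional is stably removable. If $X$ is $q$-smooth, Proposition 3.7 gives (a). $\square$

Lemma 4.2 does not involve $q$, so different functionals may be removed at different orders. As a result, a single functional determines the critical order.

**Corollary 4.7.** *Let $F$ have closed graph and be partially compact of order 1 at $z_0$. Let $q_0\in[1,+\infty]$ be the infimum of the orders of regularity of $F$ at $z_0$. If $q_0>1$, there is a nonzero $y^*\in\operatorname{Ker}D^*F(z_0)$ that belongs to $\operatorname{Ker}_qF(z_0)$ for all $q\in[1,q_0[$ and for no $q>q_0$.*

*Proof.* Suppose that every nonzero functional is removable of some order less than $q_0$. The finitely many functionals selected in Lemma 4.2 then have a common order $q<q_0$. By Lemma 4.3, $F$ is regular of this order, which is a contradiction. The remaining assertions follow from Corollary 3.8 and Theorem 4.4. $\square$

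*Remarks.* (1) The two cones can differ. The function $x^3$ on $\mathbb R$ is regular of order 3 at the origin, while $x^3-\varepsilon x$ has local extrema nearby. By Theorems 4.4 and 4.6, its kernel of order 3 is trivial and its singular cone of order 3 is not.

(2) Triviality of the kernel cannot be replaced by regularity of all nonzero scalarizations. For $F(u,v)=(u,uv)$ on $\mathbb R^2$, every $y^*\circ F$ with $y^*\neq0$ is regular of order 2 at the origin. Yet the range of $F$ omits the points $(0,s)$ with $s\ne0$.

## 5. Application to degenerate constraint systems

We consider the perturbed system

$$x\in C,\qquad g(x)-y\in D,$$

where $g:X\to Y$ is continuous, $C\subset X$ and $D\subset Y$ are closed, $x_0\in C$ and $g(x_0)\in D$. Let $S(y)$ be its solution set. Let $g^C(x)=\{g(x)\}$ on $C$ and $g^C(x)=\varnothing$ elsewhere. All properties of $g^C$ refer to the point $(x_0,g(x_0))$.

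Recall from [6] that $D$ is compactly epi-Lipschitz at $g(x_0)$ if, for some $\gamma>0$ and some compact set $K$,

$$D\cap(g(x_0)+\gamma B_Y)+t\gamma B_Y\subset D-tK\quad\text{for all }t\in]0,\gamma[.$$

The following qualification condition treats $g^C$ and $D$ separately.

**Theorem 5.1.** *Suppose that $D$ is compactly epi-Lipschitz at $g(x_0)$, or that $g^C$ is partially compact of order $q$. Suppose also that*

$$\operatorname{Ker}_qg^C\cap\mathbb R_+\partial_Ad(g(x_0),D)=\{0\}.$$

*Then there is $a>0$ such that, for all $x\in C$ near $x_0$ and all $y$ near $0$,*

$$d(x,S(y))\le a\,d(g(x)-y,D)^{1/q}.\tag{8}$$

*Proof.* The mapping $F=g^C-D$ has closed graph. Let $G:\{0\}\rightrightarrows Y$ have the value $-D$, with reference point $(0,-g(x_0))$. The kernel of its coderivative is $\mathbb R_+\partial_Ad(g(x_0),D)$. It is partially compact of order 1 when $D$ is compactly epi-Lipschitz at $g(x_0)$.

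A point of $\operatorname{Gr}F$ near $(x_0,0)$ has the form $(x,g(x)-v)$, with $x\in C$ near $x_0$ and $v\in D$ near $g(x_0)$. We may move either $x$ or $v$ while keeping the other fixed. So every family of sets that is attainable with common constants for $g^C$, or for $G$, is so for $F$.

It follows that $F$ is partially compact of order $q$ and that

$$\operatorname{Ker}_qF(x_0,0)\subset\operatorname{Ker}_qg^C\cap\operatorname{Ker}_qG.$$

By Corollary 3.8 this intersection is $\{0\}$. Theorem 4.4 gives (8). $\square$

The cone $\operatorname{Ker}_qg^C$ can be estimated by the singular cone, or by ordinary derivatives. Let $U$ be a closed subspace of $X$ with $C+U=C$. We say that $g$ is $C^k$ *along* $U$ if its partial Fréchet derivatives $g^{(j)}(x)$ along $U$, $1\le j\le k$, exist and are norm continuous in $x$ near $x_0$.

**Proposition 5.2.** (i) *Let $g$ be $C^k$ along $U$, and let $(h_n)$ be a bounded sequence in $U$. Suppose that $g^{(j)}(x)h_n^j\to0$ for $1\le j<k$ and all $x$ near $x_0$, and that $g^{(k)}(x_0)h_n^k\to v$, all limits being in norm. Then $\langle y^*,v\rangle\ge0$ for all $y^*\in\operatorname{Ker}_kg^C$.*

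(ii) *Let $g$ be $C^2$ along $U$, and let $g'(x_0)U$ have finite codimension $m$. Then $g^C$ is partially compact of order 1. Every nonzero $y^*\in\operatorname{Ker}_2g^C$ vanishes on $g'(x_0)U$, and the form $\langle y^*,g''(x_0)h^2\rangle$ is negative definite on no $m$-dimensional subspace of $\{h\in U:g'(x_0)h=0\}$.*

*Proof.* (i) Fix $\eta>0$. For $x$ near $x_0$, small $r>0$ and all $n$, Taylor's formula gives

$$\Big\|g(x+rh_n)-g(x)-\sum_{1\le j<k}\frac{r^j}{j!}g^{(j)}(x)h_n^j-\frac{r^k}{k!}g^{(k)}(x_0)h_n^k\Big\|\le\frac\eta2r^k.$$

Take $r=t^{1/k}$ and then $n$ large, depending on $x$ and $t$. This shows that $v/k!+\eta B_Y$ is $k$-attainable, and Lemma 3.4 applies.

(ii) Let $Y_0$ be an $m$-dimensional complement of $g'(x_0)U$. By the open mapping theorem there is $c>0$ such that each $b\in B_Y$ can be written as $g'(x_0)h-w$ with $h\in cB_U$ and $w\in cB_{Y_0}$. Then

$$g(x+th)-g(x)\in t(b+w+\tfrac12B_Y)$$

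for $(x,t)$ near $(x_0,0)$, uniformly in $b$. This proves partial compactness.

Let $0\ne y^*\in\operatorname{Ker}_2g^C\subset\operatorname{Ker}_1g^C$. Part (i), with $k=1$ and constant sequences, shows that $y^*$ vanishes on $g'(x_0)U$. So there is $e\in Y_0$ with $\langle y^*,e\rangle<0$. Suppose that the form is negative definite on an $m$-dimensional subspace $E$ of the null space of $g'(x_0)$. Let $h_1,\dots,h_m$ be a basis of $E$ and $S_E$ its unit sphere.

The operators $(h,w)\mapsto g'(x)h-w$ from $U\times Y_0$ to $Y$ are uniformly open for $x$ near $x_0$, and $g'(x)h_i\to0$ as $x\to x_0$. Hence there are $h_i(x)\in U$ with $h_i(x)\to h_i$ and $g'(x)h_i(x)\in Y_0$. Since $\dim(Y_0/\mathbb Re)=m-1$, some nontrivial combination of these vectors is mapped into $\mathbb Re$. After normalizing it and choosing its sign, we get $h(x)\in U$ with

$$g'(x)h(x)=\sigma(x)e,\qquad\sigma(x)\ge0,\qquad d(h(x),S_E)\to0.$$

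Given $t>0$, let $r>0$ solve $\sigma(x)r+r^2=t$, so that $r\le t^{1/2}$. As $(x,t)\to(x_0,0)$,

$$\frac{g(x+rh(x))-g(x)}t=\frac{\sigma(x)r}t\,e+\frac{r^2}t\Big(\tfrac12g''(x_0)h(x)^2+o(1)\Big).$$

Let $Q$ be the convex hull of $e$ and $\{\frac12g''(x_0)h^2:h\in S_E\}$. It is bounded and finite dimensional, and the last formula shows that $Q+\eta B_Y$ is 2-attainable for all $\eta>0$. Since the supremum of $y^*$ on $Q$ is negative, Lemma 3.4 gives a contradiction. $\square$

*Remark.* In the setting of (ii), Theorem 5.1 yields (8) with $q=2$ for any closed $D$, provided each nonzero $y^*\in\mathbb R_+\partial_Ad(g(x_0),D)$ that vanishes on $g'(x_0)U$ has negative index at least $m$ on the null space of $g'(x_0)$. Index conditions of this kind are due to Agrachev and to Arutyunov (see [1, Chapter 20] and [2]). We include (ii) to show how they fit into the present criterion.

In our last example the corank may be infinite, and all derivatives of order less than $k$ may vanish.

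**Example 5.3.** Let $k\ge3$ be odd, let $X=C=U=L^k[0,1]$, and let $Y$ be the space of continuous functions on $[0,1]$. For arbitrary continuous functions $b_j$ on $[0,1]^2$, put

$$g(x)(s)=\int_0^1\Big(\exp(s\tau)\,x(\tau)^k+\sum_{1\le j<k}b_j(s,\tau)\,x(\tau)^j\Big)d\tau.$$

Fix $\tau_0\in[0,1[$, and let $h_n=\pm n^{1/k}\mathbf 1_{I_n}$ with $I_n=[\tau_0,\tau_0+1/n]$ and $n$ large. For $1\le j<k$ and $j\le i\le k$, Hölder's inequality gives

$$\int_0^1|x|^{i-j}|h_n|^j\le\big\||x|^{i-j}\mathbf 1_{I_n}\big\|_{k/(k-j)}\to0.$$

So $g^{(j)}(x)h_n^j\to0$, while $g^{(k)}(x_0)h_n^k\to\pm k!\exp(\tau_0\,\cdot)$ uniformly. These exponentials span a dense subspace of $Y$. Proposition 5.2(i) therefore gives $\operatorname{Ker}_kg=\{0\}$ at every point. By Theorem 5.1, estimate (8) holds with $q=k$ for every closed set $D$ that is compactly epi-Lipschitz at $g(x_0)$.

Now let all $b_j$ vanish, let $x_0=0$, and let $0$ be a boundary point of $D$. For instance, $D$ may be the cone of nonpositive functions. Every $x\in S(y)$ satisfies

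$$d(-y,D)\le\|g(x)\|\le3\|x\|^k,$$

so (8) fails for all $q<k$. Thus the order $k$ is optimal, and by Corollary 4.5 the mapping $g-D$ does not satisfy (RC).
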